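\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\sgn}{sign}

\begin{document}

\title{\Large\textbf{Shortest Confidence Intervals for the Value Function from Few Trajectories in Infinite-Horizon Settings}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mobile health studies often follow a few patients for a long time. Confidence intervals (CIs) for a policy's value are then justified by letting the number of decision points diverge. Shi, Zhang, Lu and Song give such CIs under a Markov assumption on the states and only a conditional mean assumption on the rewards. We study how short a valid CI can be in this model. An example shows that, for any fixed number $n$ of trajectories, the coverage of their CIs can be arbitrarily close to zero. We repair their sequential value evaluation (SAVE) method by lagging and smoothing its weights. The new CI is valid when either the number or the length of the trajectories diverges, even if the noise level cannot be forecast, and it is asymptotically never longer than their Wald CI. Its standard error is a harmonic mean of local standard deviations. Our main lower bound shows that, with one trajectory, this length cannot be improved. Among power means the exact threshold is order $-1$, whereas the information bound has order $-2$. The same argument shows that SAVE's weights cannot be improved when the optimal policy is not unique. With $n$ trajectories, the information bound can be reached up to a factor $1+\Theta(1/n)$, and no closer.
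\end{abstract}

\section{Introduction}
In reinforcement learning, a policy is judged by its value, the expected discounted sum of the rewards it collects. A confidence interval (CI) for this value is needed before the policy is put to use. In mobile health, the data typically come from a handful of patients, each observed at many decision points. Large-sample arguments must then rely on the length $T$ of the trajectories and not on their number $n$.

\citet{shi} developed a theory for this situation, which they call bidirectional because it allows either $n$ or $T$ to diverge. Their states are Markov. Of the rewards they ask only that the conditional mean, given the past, be a function of the current state and action. A patient's noise level may therefore drift, and it may react to earlier outcomes. For a fixed policy they propose a Wald CI based on a sieve estimator. For an estimated policy they propose sequential value evaluation (SAVE), which averages blockwise estimates with weights inversely proportional to their standard errors. These differ from the inverse-variance weights of classical efficiency theory.

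In the literature on adaptive data, inverse standard deviation weights appear in \citet{fisher}, \citet{luedtke}, \citet{hadad} and \citet{bibaut}. These works obtain normal limits because the next conditional variance can be estimated, or is determined by the known design. Other approaches assume Markov rewards \citep{kallus,lu} or a stable learning algorithm \citep{jia}. Confidence sequences \citep{howard} allow arbitrary bounded martingale noise, but are longer than Wald CIs even for independent data. We know of no earlier result that identifies the attainable lengths when only the conditional mean is specified.

This paper asks how short a valid CI can be in the model of \citet{shi}. Our findings are as follows. First, the two directions of their asymptotics are not equivalent. For every fixed $n$ we give a law that satisfies all their conditions and under which their CIs have coverage as small as one wishes (Theorem \ref{thm1}).

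Second, validity can be restored at no cost in length. We replace SAVE's variance estimates by an exponential moving average of those from earlier blocks. The resulting CI has exact asymptotic coverage in both directions, for fixed and estimated policies. It is asymptotically never longer than the Wald CI (Theorem \ref{thm2}).

Third, with one trajectory this CI cannot be improved (Theorem \ref{thm3}). Suppose the noise level varies by a factor $\kappa$. Among CIs that are efficient for i.i.d.\ rewards, the best worst-case ratio of length to information bound is exactly $(1+\kappa)/(2\sqrt\kappa)$. The lower bound also applies, for all $n$ and $T$, to rules for combining SAVE's blocks in an ordinary Markov decision process with several optimal policies (Theorem \ref{thm4}). It thus gives SAVE's weights an optimality property.

Lastly, we quantify the benefit of more trajectories. The smallest critical value that can be used with the efficient standard error exceeds the normal quantile by an amount of exact order $1/n$ (Theorem \ref{thm5}).

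Several of our tools have precedents. Theorem \ref{thm1} is a form of sampling to a foregone conclusion \citep{anscombe}, and \citet{peng} observed that a controlled variance inflates the size of a test. The telescoping argument behind Theorem \ref{thm2} is akin to the calibration of tracking forecasts \citep{mannor} and to adaptive conformal inference \citep{gibbs}. Theorem \ref{thm3} starts from the conditional error principle for adaptive tests \citep{proschan,muller,jennison}. We turn it into a bound on length by a change of measure under which inverse standard deviation weights become limiting Bayes in the sense of \citet{blyth}. The lower bound in Theorem \ref{thm5} averages coverage over a prior, as in \citet{woodroofe}.

Section \ref{sec2} describes the model. Section \ref{sec3} contains the counterexample and the new CI, and Section \ref{sec4} the lower bounds. Section \ref{sec5} discusses limitations. All proofs are in the appendix. Results of \citet{shi} are numbered as in their arXiv version.

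\section{Value inference in infinite-horizon settings}\label{sec2}
States lie in $[0,1]^d$ and actions in $\{0,\dots,m-1\}$. We observe $n$ i.i.d.\ trajectories $\{(X_{i,t},A_{i,t},Y_{i,t},X_{i,t+1})\}_{0\le t<T}$ and put $N=nT$. The initial state has density $\nu_0$. Given the past, $A_{i,t}$ is drawn from a behavior policy $b(\cdot|X_{i,t})$. Let $\mathcal H_{i,t}$ consist of $X_{i,t}$, $A_{i,t}$ and everything earlier in trajectory $i$. The Markov assumption (MA) says that $X_{i,t+1}$ has density $q(\cdot|X_{i,t},A_{i,t})$ given $\mathcal H_{i,t}$. The conditional mean independence assumption (CMIA) says that
\[
\E(Y_{i,t}|\mathcal H_{i,t})=r(X_{i,t},A_{i,t}).
\]
Both are in force throughout. We number the transitions by $g=(i-1)T+t+1$ and write them as $(X_g,A_g,Y_g,X_g')$.

Fix a discount factor $\gamma\in[0,1)$ and a reference distribution $\G$. For a stationary policy $\pi$, let $Q(\pi;x,a)$ be the expected discounted reward from $(x,a)$. The value and the temporal difference error are
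\begin{align*}
V(\pi)&=\int\sum_a\pi(a|x)Q(\pi;x,a)\,\G(dx),\\
\varepsilon_g(\pi)&=Y_g+\gamma\sum_a\pi(a|X_g')Q(\pi;X_g',a)-Q(\pi;X_g,A_g).
\end{align*}

We recall the sieve estimator. Let $\Phi_L$ be a vector of $L$ tensor-product B-splines with equally spaced knots, scaled to sum to $\sqrt L$. Their degree is at least the smoothness index $p$ below. Stack the vectors $\Phi_L(X_g)\I(A_g=a)$ over $a$ to form $\xi_g$, and the vectors $\Phi_L(x)\pi(a|x)$ to form $U_\pi(x)$. Put $\bar U_\pi=\int U_\pi\,d\G$ and $\Gamma=\|\int\Phi_L\,d\G\|$. On a set $\cI$ of transitions, define
\begin{gather}
\wh\Sigma=\frac1{|\cI|}\sum_{g\in\cI}\xi_g\{\xi_g-\gamma U_\pi(X_g')\}^\top,\qquad
\wh\beta=\wh\Sigma^{-1}\frac1{|\cI|}\sum_{g\in\cI}\xi_gY_g,\notag\\
\wh V=\bar U_\pi^\top\wh\beta,\qquad
\wh\sigma^2=\frac1{|\cI|}\sum_{g\in\cI}(\bar U_\pi^\top\wh\Sigma^{-1}\xi_g)^2\,\wh\varepsilon_g^{\,2},\label{est}
\end{gather}
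where $\wh\varepsilon_g=Y_g-\{\xi_g-\gamma U_\pi(X_g')\}^\top\wh\beta$. Without a subscript, these symbols refer to the whole sample. Let $z$ be the upper $\alpha/2$ normal quantile. The Wald CI of \citet{shi} is $\wh V\pm z\wh\sigma/\sqrt N$. Write $\Sigma_\pi=\E\wh\Sigma$ and $\Xi=N^{-1}\sum_g\E\xi_g\xi_g^\top$.

All policies to be evaluated lie in a class $\Pi$. We use the following conditions, with constants $p,c>0$ and $\rho<1$.

\smallskip
\noindent(C1.) The functions $r(\cdot,a)$ and $q(x'|\cdot,a)$ have H\"older norm of order $p$ at most $c$, for all $a,x'$. Also $\nu_0\le c$ and $|Y_g|\le c$.

\noindent(C2.) The state chain has an invariant density $\mu$. From any starting point, its law after $t$ steps is within $c\rho^t$ of $\mu$ in total variation.

\noindent(C3.) $\|\Xi^{-1}\|\le c$, and $\|\Sigma_\pi^{-1}\|\le c$ for all $\pi\in\Pi$.

\noindent(C4.) Almost surely, $\E\{\varepsilon_g^2(\pi)|\mathcal H_{i,t}\}\ge1/c$ for all $\pi\in\Pi$.
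\smallskip

Conditions C1--C3 follow from bounded rewards and Conditions A1--A3 of \citet{shi}, geometric ergodicity included. Condition C4 is their lower bound on the variance, imposed given the whole past. It can always be enforced by adding small independent symmetric noise to the rewards, which changes no value.

Our upper bounds hold along any sequence of laws that satisfy these conditions with fixed constants. A CI is \emph{honest} over a class of laws if its smallest coverage over the class has lower limit at least $1-\alpha$.

Our negative results need only a simple class $\cB_\kappa$, where $\kappa>1$. In it, states and actions are i.i.d.\ uniform, $\pi=b$, and $\G$ is uniform. The reward process is independent of the states and actions, and
\[
1\le|Y_{i,t}|\le\kappa,\qquad \E(Y_{i,t}|\mathcal H_{i,t})=\theta\in[-1/2,1/2].
\]
Here $V(\pi)=\theta/(1-\gamma)$. Every law in $\cB_\kappa$ satisfies C1--C4 and the conditions of \citet{shi}, for every $p$ (Appendix \ref{appB}).

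\section{Inference under conditional mean independence}\label{sec3}
We split the transitions, in order, into blocks $\cI_0,\dots,\cI_K$ of size $B=N/(K+1)$, taken to be an integer. The case $K=0$ is the whole sample. The number of basis functions is chosen as follows.

\smallskip
\noindent(C5.) $L^{2p/d}\gg N$ and $(K+1)L\log N=o(\sqrt N)$.
\smallskip

\noindent For bounded $K$ this is the range used by \citet{shi}.

\subsection{The challenge}
Theorems 1 and 2 of \citet{shi} assert nominal coverage when $n$ is fixed and $T\to\infty$. As stated, both are false.

\begin{theorem}\label{thm1}
Fix $n\ge1$ and $\delta\in(0,1)$, and assume C5 with $K=0$. There are $\kappa$ and a law in $\cB_\kappa$, not depending on $T$, under which all the $Y_{i,t}$ have the same distribution and
\[
\liminf_{T\to\infty}\Pr\{|\wh V-V(\pi)|\le z\wh\sigma/\sqrt N\}\le\delta .
\]
The same holds for the SAVE interval with two time blocks and an algorithm that always returns $\pi$.
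\end{theorem}

The gap is in Step 3 of their proof of Theorem 1, where $N^{-1}\sum_g\varepsilon_g^2\xi_g\xi_g^\top$ is replaced by a deterministic matrix. CMIA says nothing about second moments, so ergodicity of the states does not justify this step. The quadratic variation can remain random and can depend on the estimation error.

\subsection{Method}
Let $\pi_0\in\Pi$ be fixed, and let $\pi_k\in\Pi$ be any function of blocks $0,\dots,k-1$. To evaluate a fixed policy, take $\pi_k=\pi$ for all $k$. Compute $\wh V_k$ and $\wh\sigma_k$ from \eqref{est} on block $k$ with policy $\pi_k$. SAVE gives $\wh V_k$ the weight $1/\wh\sigma_k$, which depends on the noise in the same block. We use earlier blocks only. For a step size $\eta\in(0,1)$, set
\begin{equation}\label{ewma}
v_1=\wh\sigma_0^2,\qquad v_{k+1}=(1-\eta)v_k+\eta\,\wh\sigma_k^2 .
\end{equation}

For a positive vector $s=(s_1,\dots,s_J)$, let $M_\lambda(s)=(J^{-1}\sum_js_j^\lambda)^{1/\lambda}$ be its power mean of order $\lambda$, with $M_0$ the geometric mean. It is nondecreasing in $\lambda$, and strictly increasing unless $s$ is constant. Put $\wh S_\lambda=M_\lambda(\sqrt{v_1},\dots,\sqrt{v_K})$. Our CI is
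\begin{equation}\label{CI}
\widetilde V\pm\frac{z\wh S_{-1}}{\sqrt N},\qquad\text{where}\quad
\widetilde V=\frac{\sum_{k=1}^Kv_k^{-1/2}\wh V_k}{\sum_{k=1}^Kv_k^{-1/2}} .
\end{equation}

\subsection{Theory}
From now on, \eqref{ewma} is run with $\eta\to0$ and $\eta K\to\infty$. One may take $K$ of order $\log N$ and $\eta=K^{-1/2}$.

\begin{theorem}[bidirectional validity]\label{thm2}
Assume C1--C5. Let $V^*$ be a possibly random target with
\begin{equation}\label{target}
\frac1K\sum_{k=1}^K|V(\pi_k)-V^*|=o_p(\Gamma/\sqrt N).
\end{equation}
If $n\to\infty$ or $T\to\infty$, then
\[
\sqrt N(\widetilde V-V^*)/\wh S_{-1}\stackrel d\to N(0,1).
\]
For a fixed policy, moreover, $\wh S_{-1}\le\wh S_2=\{1+o_p(1)\}\wh\sigma$.
\end{theorem}

Condition \eqref{target} is trivial for a fixed policy. For an estimated policy, Condition A4 of \citet{shi} gives $\E|V(\pi_k)-V(\pi^*)|=O\{(kB)^{-b_0}\}$ for some fixed $\pi^*$ and some $b_0\in(1/2,1)$. Since $\Gamma\ge1$, this implies \eqref{target}, both for $V(\pi^*)$ and for the value of the policy trained on all the data.

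The forecast $v_k$ need not be close to the variance of block $k$. No forecast could be, because the noise level may be set after the forecast is made. The proof uses only that the recursion forces the average of $\wh\sigma_k^2/v_k$ to approach one, on every path on which these variances stay bounded above and below.

\section{Lower bounds}\label{sec4}
The Wald CI uses the power mean of order $2$, and \eqref{CI} uses order $-1$. Inverse-variance weighting would give order $-2$. We now show how far one can go.

\subsection{A single trajectory}
Let $n=1$. A \emph{profile} is a vector $s\in[1,\kappa]^J$, for some $J\ge1$. Divide the trajectory into $J$ segments of equal length, up to rounding. Let $P_s\in\cB_\kappa$ be the law with independent rewards that equal $\pm s_j$, each with probability $1/2$, in segment $j$. We say that a CI \emph{has width $\ell$ at $s$} if, under $P_s$,
\[
\text{its half-length is at most }\ \frac{z\{\ell+o_p(1)\}}{(1-\gamma)\sqrt N}.
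\]
The Wald CI has width $M_2(s)$, and \eqref{CI} has width $M_{-1}(s)$. The Fisher information for $\theta$, with $s$ known, corresponds to width $M_{-2}(s)$. Let $s^{(j)}=(s_1,\dots,s_j,s_j,\dots,s_j)$ be the profile frozen after segment $j$.

\begin{theorem}\label{thm3}
Let $n=1$, and consider any CI that is honest over $\cB_\kappa$. Suppose it has width $M_{-1}(s^{(j)})$ at each $s^{(j)}$ that differs from $s$. If it has width $\ell$ at $s$, then $\ell\ge M_{-1}(s)$.
\end{theorem}

The center of the CI is arbitrary. It may be nonlinear or randomized, and it may use the entire path of noise levels.

\begin{corollary}\label{cor1}
Let $n=1$, and consider CIs that are honest over $\cB_\kappa$.
\begin{enumerate}
\item[(i)] A CI with width $M_{-1}(s)$ at every profile has smaller width at none.
\item[(ii)] Under C5, a CI with half-length $z\wh S_\lambda/\sqrt N$ exists if and only if $\lambda\ge-1$.
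\item[(iii)] Among CIs that have the Wald width at all constant profiles, the smallest $R$ for which one has width $RM_{-2}(s)$ at every profile is
\[
R=\frac{1+\kappa}{2\sqrt\kappa}.
\]
It is attained by \eqref{CI}.
\end{enumerate}
\end{corollary}

Here is the reason for the obstruction. A CI that is efficient at a constant noise level spends its whole error probability there. The noise level could change on any event determined by the early data, so the CI must keep the same conditional coverage after a change. It therefore cannot revise the share of its variance that it gave to the early data.

\subsection{SAVE for an estimated optimal policy}
The same obstruction arises with ordinary Markov rewards, because a learning algorithm changes the variance when it moves between optimal policies. Keep the states, actions and $\G$ of $\cB_\kappa$. Given the actions, let the rewards be independent, with values $\pm s(A_g)$ and mean $\theta\in[-1/2,1/2]$. Here $s(a)\in[1,\kappa]$ is fixed. Every policy is optimal, so every algorithm has zero regret.

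Take a fixed number $K=J$ of evaluation blocks. An algorithm chooses, from earlier blocks and possibly at random, a policy $\pi_k$ that always takes one action $a_k$. A \emph{combination rule} turns $(\wh V_k,\wh\sigma_k)_{1\le k\le J}$ into a CI. Call it honest if it is honest over all $\theta$ and all such algorithms. A nonrandom choice of actions gives the profile $s_k=s(a_k)$. Define widths at $\theta=0$ as before, now in the unit $z\sqrt m/\{(1-\gamma)\sqrt{JB}\}$. SAVE is a combination rule with width $M_{-1}(s)$.

\begin{theorem}\label{thm4}
As either $n\to\infty$ or $T\to\infty$, the statement of Theorem \ref{thm3} holds for honest combination rules. In particular, a rule that is as short as SAVE at every profile is shorter at none.
\end{theorem}

With two evaluation blocks, it follows that SAVE has the smallest width at every profile among honest rules that are efficient when the policy does not change.

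\subsection{A fixed number of trajectories}
We return to a fixed policy under CMIA. The noise level of one trajectory cannot react to the others, so the obstruction weakens as $n$ grows. Let
\[
\check V=\frac{\sum_{k=1}^Kv_k^{-1}\wh V_k}{\sum_{k=1}^Kv_k^{-1}}.
\]

\begin{theorem}\label{thm5}
Let the policy be fixed and assume C5.
\begin{enumerate}
\item[(a)] There is a constant $C$, not depending on $n$, with the following property. If $n$ is fixed and divides $K+1$, and $T\to\infty$, then
\[
\check V\pm\Big(z+\frac Cn\Big)\frac{\wh S_{-2}}{\sqrt N}\qquad\text{and}\qquad\wh V\pm\Big(z+\frac Cn\Big)\frac{\wh\sigma}{\sqrt N}
\]
are honest over the laws satisfying C1--C4. If $n\to\infty$, both are honest with critical value $z$.
\item[(b)] For each $\kappa>1$ there is $c_*=c_*(\kappa,\alpha)>0$ such that, for every fixed $n$, no CI with half-length at most $(z+c_*/n)\wh S_{-2}/\sqrt N$ is honest over $\cB_\kappa$.
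\end{enumerate}
\end{theorem}

Thus the efficient length is attainable as $n\to\infty$ and for no fixed $n$, however long the trajectories are. In the proof of (b) only $\theta$ is unknown. Knowing the rule that sets the noise level does not remove the loss.

\section{Discussion}\label{sec5}
\subsection{Relation to the original theorems}
Theorem \ref{thm1} does not concern models in which the conditional variance of the temporal difference error depends only on the current state and action. It shows that some assumption beyond CMIA is needed for the original CIs when $n$ is bounded. The example uses a large $\kappa$. For a given $\kappa$, Theorem \ref{thm5}(a) limits the damage to the Wald CI.

\subsection{What remains open}
Our lower bounds concern lengths that are guaranteed with probability tending to one. They do not show that \eqref{CI} minimizes expected length. Theorem \ref{thm4} covers rules that use only the block outputs, and not procedures that choose which optimal policy to evaluate. For $2\le n<\infty$ we have found the order of the loss but not its constant. All results are asymptotic, and we have not studied the choice of $K$ and $\eta$ in finite samples.

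\appendix
\section{Technical proofs}
The positive constants $C$ and $c'$ may change between lines and never depend on $n$, $T$, $K$ or $L$. We write wpa1 for ``with probability approaching one'', and $\phi$ for the standard normal density. We use four known facts.

\smallskip
\noindent(F1) The eigenvalues of $\int\Phi_L\Phi_L^\top dx$ lie in $[1/C,C]$. Under C1, each $Q(\pi;\cdot,a)$ is uniformly within $CL^{-p/d}$ of a spline, with $C$ free of $\pi$ \citep[Lemmas 1 and 2 and Section 3.1.3]{shi}.

\noindent(F2) If a $D\times D$ matrix martingale starts at zero, has increments of norm at most $R$, and has both predictable quadratic variations of norm at most $v$, then its norm exceeds $y$ with probability at most $2D\exp\{-y^2/(2v+2Ry/3)\}$ \citep[Corollary 1.3]{tropp}.

\noindent(F3) A sum of martingale differences tends in law to $N(0,1)$ if the terms are bounded by constants tending to zero and their conditional variances sum to $1+o_p(1)$ \citep[Corollary 3.1 and the remarks after it]{hall}.

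\noindent(F4) Suppose that, under $P_{N,0}$, $\Delta_N\stackrel d\to\Delta$ and $\log(dP_{N,h}/dP_{N,0})=\Lambda_h(\Delta_N)+o_p(1)$, where $\Lambda_h$ is continuous and $\E e^{\Lambda_h(\Delta)}=1$. Then $P_{N,h}$ is contiguous to $P_{N,0}$. For any statistics $W_N$, there is a subsequence along which $(W_N,\Delta_N)$ converges in law under every $P_{N,h}$. In the limit, the law of $\Delta$ is tilted by $e^{\Lambda_h}$, and $W\in[-\infty,\infty]$ is drawn given $\Delta$ from a kernel that does not depend on $h$. This is Le Cam's third lemma applied to a convergent subsequence \citep[Theorem 6.6]{vdv}.
\smallskip

The splines are nonnegative and sum to $\sqrt L$. Hence $\|\xi_g\|$ and $\|U_\pi(x)\|$ are at most $\sqrt L$, $\Gamma\ge1$, and $\Gamma/\sqrt m\le\|\bar U_\pi\|\le\Gamma$.

\subsection{Two lemmas}
Let $\cF_g$ be generated by the first $g$ transitions, and $\cG_g$ by $\cF_{g-1}$, $X_g$ and $A_g$. For $g\in\cI_k$, put $\varepsilon_g=\varepsilon_g(\pi_k)$ and
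\[
\psi_g=\bar U_{\pi_k}^\top\Sigma_{\pi_k}^{-1}\xi_g\,\varepsilon_g,\qquad
\sigma_k^2=\frac1B\sum_{g\in\cI_k}\E(\psi_g^2|\cG_g),\qquad
\widetilde\sigma_k^2=\frac1B\sum_{g\in\cI_k}\psi_g^2 .
\]
By MA, CMIA and the Bellman equation, $\E(\varepsilon_g|\cG_g)=0$. Also $|\varepsilon_g|\le C$ and $|\psi_g|\le C\Gamma\sqrt L$. The first lemma is a blockwise form of the linearization in \citet{shi}. It makes no claim that $\sigma_k^2$ converges.

\begin{lemma}\label{lem1}
Assume C1--C5, with $K\ge0$. There are constants $c_1,c_2>0$ such that, wpa1, all $\sigma_k^2/\Gamma^2$ and $\wh\sigma_k^2/\Gamma^2$ lie in $[c_1,c_2]$. Moreover,
\begin{gather}
\max_k\big(|\wh\sigma_k^2-\sigma_k^2|+|\widetilde\sigma_k^2-\sigma_k^2|\big)=o_p(\Gamma^2),\label{var}\\
\frac1{K+1}\sum_{k=0}^K\Big|\wh V_k-V(\pi_k)-\frac1B\sum_{g\in\cI_k}\psi_g\Big|=o_p(\Gamma/\sqrt N).\label{lin}
\end{gather}
\end{lemma}

\noindent\emph{Proof. Step 1.} Let $R_g=\xi_g\{\xi_g-\gamma U_{\pi_k}(X_g')\}^\top$, so that $\|R_g\|\le2L$. For a fixed policy $\pi$, let $S_\pi(f)$ be the integral of $\E(R_g|X_g=x)$ against $f(x)\,dx$. By Cauchy--Schwarz, $q\le c$ and F1, we have $\|S_\pi(f)\|\le C\|f\|_\infty$.

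Since $q\le c$, C2 shows that the $j$-step transition density is uniformly within $C\rho^j$ of $\mu$, for $j\ge1$. The density $\mu_t$ of $X_{i,t}$ is likewise within $C\rho^t$ of $\mu$. Thus $\|\Sigma_\pi\|\le C$ and $\sum_t\|S_\pi(\mu_t)-S_\pi(\mu)\|\le C$. Since $\Sigma_\pi=T^{-1}\sum_{t<T}S_\pi(\mu_t)$, the sum of $S_\pi(\mu_t)-\Sigma_\pi$ is zero over a whole trajectory and has norm at most $C$ over part of one. Its sum over any block therefore has norm at most $C$.

Let $J_0$ be an integer of order $\log N$, with a large enough constant. Consider $g\in\cI_k$ that is not among the first $J_0$ indices of the block, and let $t$ be its time. Then $\pi_k$ is $\cF_{g-J_0}$-measurable. Given $\cF_{g-J_0}$, the density of $X_g$ is uniformly within $C\rho^{J_0}$ of $\mu_t$. Hence $\E(R_g|\cF_{g-J_0})$ is within $1/N$ of $S_{\pi_k}(\mu_t)$. The conditional means of $R_gR_g^\top$ and $R_g^\top R_g$ have norm at most $CL$.

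Apply F2 along each residue class modulo $J_0$ in each block. With probability at least $1-N^{-3}$, the centered sum over a class has norm at most $C\{(LB\log N/J_0)^{1/2}+L\log N\}$. The first $J_0$ terms of the block contribute at most $CLJ_0$. A union bound and C5 give, wpa1,
\[
\max_k\|\wh\Sigma_k-\Sigma_{\pi_k}\|\le e_N:=C\sqrt{L/B}\,\log N\to0 .
\]
The same argument with $\gamma=0$ shows that all the matrices $B^{-1}\sum_{\cI_k}\xi_g\xi_g^\top$ are within $e_N$ of $\Xi$. Their eigenvalues then lie in $[1/C,C]$. We work on this event, where also $\|\wh\Sigma_k^{-1}-\Sigma_{\pi_k}^{-1}\|\le Ce_N$.

\emph{Step 2.} Put $\zeta_k=B^{-1}\sum_{\cI_k}\xi_g\varepsilon_g$, so that $\E\|\zeta_k\|^2\le CL/B$. Let $\beta_k$ be the spline coefficients given by F1 for $\pi_k$. Then $\wh\beta_k-\beta_k=\wh\Sigma_k^{-1}(\zeta_k+\zeta_k')$, where $\zeta_k'$ is an average of $\xi_g$ times errors of size $CL^{-p/d}$. The eigenvalue bound gives $\|\zeta_k'\|\le CL^{-p/d}$. The $k$th term of \eqref{lin} is thus at most $C\Gamma(e_N\|\zeta_k\|+L^{-p/d})$. The average of these terms is $\Gamma\,O_p(L\log N/B+L^{-p/d})$, and C5 yields \eqref{lin}.

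\emph{Step 3.} We have
\[
\max_g|\wh\varepsilon_g-\varepsilon_g|\le C\sqrt L\,\big(\max_k\|\zeta_k\|+L^{-p/d}\big)=O_p\{(K+1)L/\sqrt N\}=o_p(1).
\]
The triangle inequality for the Euclidean norm on each block now gives $\max_k|\wh\sigma_k-\widetilde\sigma_k|=o_p(\Gamma)$. By orthogonality of martingale differences,
\[
\sum_k\E(\widetilde\sigma_k^2-\sigma_k^2)^2\le C\Gamma^4(K+1)L^2/B=o(\Gamma^4).
\]
Finally, C4 and the eigenvalue bound show that $\sigma_k^2$ is within constant factors of $\|\bar U_{\pi_k}^\top\Sigma_{\pi_k}^{-1}\|^2$, and hence of $\Gamma^2$. The remaining claims follow. \hfill$\square$

\begin{lemma}\label{lem2}
Let $v_1,y_1,\dots,y_K\in[c_1,c_2]$ and $v_{k+1}=(1-\eta)v_k+\eta y_k$. For every continuously differentiable $f$ on $[c_1,c_2]$,
\[
\Big|\frac1K\sum_{k=1}^Kf(v_k)(y_k-v_k)\Big|\le C_f\Big(\eta+\frac1{\eta K}\Big).
\]
\end{lemma}

\noindent\emph{Proof.} All $v_k$ lie in $[c_1,c_2]$. If $F'=f$, then $F(v_{k+1})-F(v_k)=\eta f(v_k)(y_k-v_k)+O(\eta^2)$. Sum over $k$ and divide by $\eta K$. \hfill$\square$

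\subsection{The class $\cB_\kappa$}\label{appB}
Let the states and actions be i.i.d.\ uniform, and let $\G$ be uniform. Then $\Gamma\le C$ and $\|\Xi^{-1}\|\le C$ by F1. The vector $e=L^{-1/2}(1,\dots,1)^\top$ satisfies $e^\top\xi_g=e^\top\bar U_\pi=1$. Therefore
\[
\Sigma_\pi=\Xi(I-\gamma e\bar U_\pi^\top),\qquad
\Sigma_\pi^{-1}=\Big(I+\frac\gamma{1-\gamma}e\bar U_\pi^\top\Big)\Xi^{-1},
\]
which proves C3. For $\pi=b$, the matrix in Condition A3(i) of \citet{shi} is $\Xi-\gamma^2(\E\xi_g)(\E\xi_g)^\top\succeq(1-\gamma^2)\Xi$. Their other conditions, and ours, are immediate because $r$ and $q$ are constant and $\varepsilon_g=Y_g-\theta$.

If $\pi$ ignores the state, then $\bar U_\pi=\E\{\xi_g\,m\pi(A_g)\}$, and $m\pi(A_g)$ is a linear function of $\xi_g$. Hence
\begin{equation}\label{psi}
\psi_g=m\pi(A_g)(Y_g-\theta)/(1-\gamma).
\end{equation}
In $\cB_\kappa$ we have $m\pi(A_g)=1$. Suppose that $\theta\to0$ and that $|Y_g|$ takes the possibly random values $s_1,\dots,s_J$ on $J$ equal consecutive segments, with $J$ fixed. By \eqref{var}, $(1-\gamma)^2\wh\sigma_k^2=s_j^2+o_p(1)$, uniformly over the blocks inside segment $j$. The recursion \eqref{ewma} forgets at rate $1-\eta$, and $\eta K\to\infty$. It follows that
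\begin{equation}\label{track}
(1-\gamma)\wh S_\lambda=M_\lambda(s)+o_p(1).
\end{equation}

\subsection{Proof of Theorem \ref{thm1}}
Put $\delta'=\delta/(3n)$ and $u_1=\delta'/4$. By the law of the iterated logarithm at zero, there is $u_0\in(0,u_1)$ such that Brownian motion exceeds $(3z+1)\sqrt u$ at some $u\in(u_0,u_1)$ with probability greater than $1-\delta'$. Set $\kappa^2=2/(u_0\delta')$ and $T_j=4\cdot j!$.

We describe one trajectory. Let $Y_t=s_te_t$, where the $e_t$ are independent fair signs. We take $s_t=1$, except during bursts, when $s_t=\kappa$. For each $j\ge2$, a burst starts at an independent time, uniform on the integers in $[T_j/2,3T_j/4)$. Its length $\tau_j$ is the first integer $l\in[u_0T_j,u_1T_j]$ for which its first $l$ signs sum to at least $(3z+1)\sqrt l$. If there is none, the burst fails and $\tau_j=\lfloor u_1T_j\rfloor$. By Donsker's theorem, burst $j$ fails with probability less than $\delta'$ for large $j$.

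Let $S$ and $S^{(2)}$ be the sums of $Y_t$ and $Y_t^2$ over $[0,T_j)$. For large $j$, the terms outside burst $j$ have sum of squares at most $\kappa^2T_{j-1}+T_j\le2T_j=\delta'\kappa^2u_0T_j$. They are martingale differences, so their sum exceeds $\kappa\sqrt{u_0T_j}$ in absolute value with probability at most $\delta'$. With probability at least $1-2\delta'$, therefore,
\[
S\ge3z\kappa\sqrt{\tau_j},\qquad S^{(2)}\le2\kappa^2\tau_j,\qquad\text{and so}\quad S\ge2z\sqrt{S^{(2)}} .
\]

Next we equalize the marginal laws. In the scheme above, $p_t=\Pr(s_t=1\text{ fails})\le4u_1=\delta'$. With probability $\delta'$, decided once for the trajectory, discard that scheme. Instead draw the $s_t\in\{1,\kappa\}$ independently, with $\Pr(s_t=\kappa)=1-(1-\delta')p_t/\delta'$. Overall, $\Pr(s_t=\kappa)=\delta'$ for every $t$. Since $e_t$ is independent of $s_t$ and of the past, the law lies in $\cB_\kappa$ with $\theta=0$, and the $Y_t$ are identically distributed.

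Take $T=T_j$. With probability at least $1-3n\delta'=1-\delta$, all $n$ trajectories satisfy $S\ge2z\sqrt{S^{(2)}}$. On that event $\sum_gY_g\ge2z(\sum_gY_g^2)^{1/2}$. By Lemma \ref{lem1} with $K=0$ and \eqref{psi},
\[
\sqrt N\{\wh V-V(\pi)\}/\wh\sigma=\sum_gY_g\Big/\Big(\sum_gY_g^2\Big)^{1/2}+o_p(1).
\]
This proves the first claim. SAVE with two time blocks and a constant algorithm is the Wald CI computed on $[T/2,T)$. The argument applies unchanged to that window. \hfill$\square$

\subsection{Proof of Theorem \ref{thm2}}
Divide $\psi_g$, the values and the standard deviations by $\Gamma$, so that we may take $\Gamma=1$. Clip the inputs $\wh\sigma_k^2$ of \eqref{ewma} to $[c_1,c_2]$, which changes nothing wpa1. Lemma \ref{lem2} with $f(v)=v^{-1}$, $1$ and $v^{-2}$, together with \eqref{var}, gives
\begin{equation}\label{three}
\frac1K\sum_{k=1}^K\frac{\sigma_k^2}{v_k}=1+o_p(1),\quad
\frac1K\sum_{k=1}^K\sigma_k^2=\wh S_2^{\,2}+o_p(1),\quad
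\frac1K\sum_{k=1}^K\frac{\sigma_k^2}{v_k^2}=\wh S_{-2}^{\,-2}+o_p(1).
\end{equation}
By \eqref{lin} and \eqref{target},
\[
\frac{\sqrt N(\widetilde V-V^*)}{\wh S_{-1}}=\frac{\sqrt N}K\sum_{k=1}^K\frac{\wh V_k-V^*}{\sqrt{v_k}}
=\frac{\sqrt N}{KB}\sum_{k=1}^K\sum_{g\in\cI_k}\frac{\psi_g}{\sqrt{v_k}}+o_p(1).
\]
Since $v_k$ is determined before block $k$, the last expression is a sum of martingale differences, each bounded by $C\sqrt{L/N}$. Their conditional variances sum to $1+o_p(1)$, by the first relation in \eqref{three} and $KB/N\to1$. Now apply F3.

For a fixed policy, Lemma \ref{lem1} applied to the whole sample gives $\wh\sigma^2=(K+1)^{-1}\sum_{k=0}^K\sigma_k^2+o_p(1)$. The second relation in \eqref{three} yields the last claim. \hfill$\square$

\subsection{Proof of Theorem \ref{thm3}}
For a profile $s$ and $\Delta\in\mathbb R^J$, put $W_s^*=\sum_i\Delta_i/\sum_is_i^{-1}$.

\begin{lemma}\label{lem3}
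Let $h\sim N(0,R^2)$ and $Z_i\sim N(0,s_J/s_i)$ be independent, and let $\Delta_i=h/s_i+Z_i$. Let $W$ be drawn from a kernel given $\Delta$. Suppose that $0\le y\le y^*$, $y^*>0$, and
\[
\liminf_{R\to\infty}\Pr(|W-h|\le y)\ge\Pr(|W_s^*-h|\le y^*).
\]
Then $y=y^*$, and $W-W_s^*\to0$ in probability as $R\to\infty$.
\end{lemma}

\noindent\emph{Proof.} Given $h$, the variable $s_i\Delta_i$ is normal with mean $h$ and variance $s_is_J$. So $W_s^*$ is the maximum likelihood estimator, and its variance is $\tau^2=s_J/\sum_is_i^{-1}$. The posterior of $h$ is $N(k_RW_s^*,k_R\tau^2)$, where $k_R=R^2/(R^2+\tau^2)$. Since $(1-k_R)W_s^*=O_p(1/R)$, its total variation distance from $N(W_s^*,\tau^2)$ tends to zero in probability. Hence
\[
\Pr(|W-h|\le y)=\E\chi_y(W-W_s^*)+o(1),\qquad \chi_y(u)=\Pr\{|N(u,\tau^2)|\le y\}.
\]
The right side of the hypothesis equals $\chi_{y^*}(0)$. The function $\chi_y(0)$ is strictly increasing in $y$, and $\chi_y(u)$ is strictly decreasing in $|u|$ when $y>0$. Both claims follow. \hfill$\square$

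\medskip
Let $\ell_j=\ell$ if $s^{(j)}=s$, and $\ell_j=M_{-1}(s^{(j)})$ otherwise. We may assume that $\ell\le M_{-1}(s)$, and we must prove equality.

\emph{Step 1: the limit experiments.} Write $s'=s^{(j)}$. Let $P_{j,h}$ be the law with $\theta=h\sqrt{J/N}$ and independent rewards that equal $\pm s_i'$ with probabilities $(1\pm\theta/s_i')/2$ in segment $i$. Let $\Delta_i$ be $\sqrt{J/N}$ times the sum of $\sgn(Y_g)$ over that segment. Under $P_{j,0}$, $\Delta$ tends in law to $N(0,I)$, and Taylor's formula gives
\[
\log\frac{dP_{j,h}}{dP_{j,0}}=\sum_i\Big(\frac{h\Delta_i}{s_i'}-\frac{h^2}{2s_i'^2}\Big)+o_p(1).
\]
Let $W$ be $(1-\gamma)\sqrt{N/J}$ times the center of the CI. Apply F4 along one subsequence for all $j$. In the $j$th limit experiment, $Z_i=\Delta_i-h/s_i'$ are independent standard normals, and $W$ is drawn from a kernel given $\Delta$. Write $\E_{j,h}$ for expectation there, and define
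\[
D_j=\I\{|W-h|\le z\ell_j/\sqrt J\},\qquad D^*=\I\Big\{\Big|\sum_iZ_i\Big|\le z\sqrt J\Big\}.
\]
For every profile $s'$, $D^*$ is the indicator of $|W_{s'}^*-h|\le zM_{-1}(s')/\sqrt J$.

\emph{Step 2: a random change of noise level.} Let $j<J$, and let $f$ be a continuous function of $(Z_1,\dots,Z_j)$ with values in $[0,1]$. The laws $P_{j,h}$ and $P_{j+1,h}$ agree on the first $j$ segments. After those segments, continue with $s^{(j+1)}$ with probability $f$, and with $s^{(j)}$ otherwise. The resulting law is $f\,dP_{j+1,h}+(1-f)\,dP_{j,h}$, and it lies in $\cB_\kappa$ for large $N$.

By contiguity, the bounds on the half-length hold under each $P_{j,h}$. Honesty and the portmanteau theorem for upper semicontinuous functions give, for every $h$,
\begin{equation}\label{switch}
\E_{j+1,h}(fD_{j+1})+\E_{j,h}\{(1-f)D_j\}\ge1-\alpha .
\end{equation}
Here one first adds $\epsilon$ to the widths and then lets $\epsilon\downarrow0$. Likewise $\E_{1,h}D_1\ge1-\alpha$.

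\emph{Step 3: induction.} Let $\E_j$ denote $\E_{j,h}$ averaged over $h\sim N(0,R^2)$. We show for each $j$ that
\begin{equation}\label{ind}
\ell_j=M_{-1}(s^{(j)}),\qquad W-W^*_{s^{(j)}}\to0\ \text{ in probability under }\E_j\text{ as }R\to\infty .
\end{equation}
For $j=1$ the profile is constant, and this is Lemma \ref{lem3}.

Suppose \eqref{ind} holds for $j$. The law of $W^*_{s^{(j)}}-h$ is continuous and free of $R$, so $\E_j|D_j-D^*|\to0$. The law of $Z$ is the same in all the experiments, and $\E D^*=1-\alpha$. Hence \eqref{switch} gives
\begin{equation}\label{cond}
\liminf_{R\to\infty}\E_{j+1}\{f\,(D_{j+1}-D^*)\}\ge0 .
\end{equation}
By scaling and truncation, \eqref{cond} extends to every continuous $f\ge0$ with $\E f<\infty$. The truncation error is uniform in $R$.

Take $f$ to be the density of $\prod_{i\le j}N(0,s_{j+1}/s_i)$ with respect to the standard normal law. Weighting by $f$ produces exactly the setting of Lemma \ref{lem3} for the profile $s^{(j+1)}$, and \eqref{cond} is its hypothesis. So \eqref{ind} holds for $j+1$ under the weighted law. The unweighted law has density $1/f$ with respect to the weighted one, and the distribution of this density is free of $R$. Convergence in probability therefore carries over. The case $j=J$ of \eqref{ind} is the theorem. \hfill$\square$

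\subsection{Proof of Corollary \ref{cor1}}
Part (i) is immediate from Theorem \ref{thm3}. If $s$ has a single change point, the only $s^{(j)}$ different from $s$ is constant. So an honest CI with the Wald width at constant profiles cannot have width below $M_{-1}(s)$ at such an $s$. By \eqref{track}, this excludes $\lambda<-1$ in (ii). For $\lambda\ge-1$, use the center $\widetilde V$ and Theorem \ref{thm2}.

For (iii), let $x_i=1/s_i$, and let bars denote averages. Averaging $(1-x_i)(x_i-1/\kappa)\ge0$ gives Kantorovich's inequality
\[
\overline{x^2}\le(1+1/\kappa)\bar x-1/\kappa\le\frac{(1+\kappa)^2}{4\kappa}\,\bar x^2 .
\]
Thus $M_{-1}(s)/M_{-2}(s)\le(1+\kappa)/(2\sqrt\kappa)$. Equality holds when a fraction $1/(1+\kappa)$ of the $s_i$ equal $1$ and the rest equal $\kappa$. Profiles with one change point come arbitrarily close to this. \hfill$\square$

\subsection{Proof of Theorem \ref{thm4}}
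When $\pi_k$ always takes action $a_k$, the rows of $\wh\Sigma_k$ belonging to $a_k$ vanish outside the columns belonging to $a_k$. So $\bar U_{\pi_k}^\top\wh\Sigma_k^{-1}$ is supported on those coordinates. It follows that $(\wh V_k,\wh\sigma_k)$ involves only the rewards with $A_g=a_k$.

Consider the experiment that records the states, the actions and these rewards. Put
\[
\theta=h\sqrt{m/B},\qquad\Delta_k=\sqrt{m/B}\sum_{g\in\cI_k}\I(A_g=a_k)\sgn(Y_g),
\]
and let $W$ be $(1-\gamma)\sqrt{B/m}$ times the center. For nonrandom actions $a_k$, the likelihood ratio has the same expansion as in Step 1 of the proof of Theorem \ref{thm3}. The change in Step 2 is now made by the algorithm. After block $j$ it moves permanently to $a_{j+1}$ with probability $f$, and otherwise it keeps $a_j$. This gives \eqref{switch}, and Step 3 is unchanged. \hfill$\square$

\subsection{Proof of Theorem \ref{thm5}(a)}
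\begin{lemma}\label{lem4}
Let $\mathcal M_1,\dots,\mathcal M_n$ be i.i.d.\ continuous martingales on $[0,1]$, started at zero, with $0<c_3\le d\langle\mathcal M_i\rangle_u/du\le c_4$. There is $C=C(c_3,c_4,\alpha)$ such that
\[
\Pr\Big\{\Big|\sum_i\mathcal M_i(1)\Big|\ge\Big(z+\frac Cn\Big)\Big(\sum_i\langle\mathcal M_i\rangle_1\Big)^{1/2}\Big\}\le\alpha .
\]
\end{lemma}

\noindent\emph{Proof.} Chebyshev's inequality handles any bounded range of $n$. For large $n$, it suffices to show that the probability with threshold $y\in[z,z+1]$ is at most $\Pr\{|N(0,1)|\ge y\}+C/n$.

Rescale so that $\E\langle\mathcal M_i\rangle_1=1$. Put $x_i=\mathcal M_i(1)$, $d_i=\langle\mathcal M_i\rangle_1-1$, $D=n^{-1/2}\sum_id_i$, and
\[
\zeta_i^\pm=\pm x_i-\frac{y\,d_i}{2\sqrt n},\qquad S_\pm=n^{-1/2}\sum_i\zeta_i^\pm .
\]
The $d_i$ are bounded, and each moment of $x_i$ is bounded. Since $\sqrt{1+u}\ge1+u/2-u^2/2$ for $u\ge-1$, the event in question implies $S_\pm\ge y-yD^2/(2n)$ for one of the two signs.

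We check Cram\'er's condition uniformly. Fix $\omega_0>0$, let $|\omega|\ge\omega_0$, and condition on the past at time $1-\epsilon/\omega^2$. For small $\epsilon$, the remaining increment of $\omega\zeta_i^\pm$ has conditional variance between $c'\epsilon$ and $C\epsilon$. Its third absolute moment is at most $C\epsilon^{3/2}$. Thus $|\E\exp(\mathrm i\omega\zeta_i^\pm)|\le1-c'\epsilon/2+C\epsilon^{3/2}$. For a small fixed $\epsilon$, this is a constant below one.

We use the following form of Edgeworth's expansion \citep[Chapter VI, Theorem 1]{petrov}. Suppose that i.i.d.\ summands satisfy a uniform Cram\'er condition, with variances bounded below and fourth moments bounded above. Then the upper tail of their standardized sum at $u$ is
\[
\Pr\{N(0,1)\ge u\}+\frac{k_3(u^2-1)\phi(u)}{6\sqrt n}+O(1/n),
\]
uniformly in $u$, where $k_3$ is the skewness. The variance of $\zeta_i^\pm$ is $1\mp y\E(x_id_i)/\sqrt n+O(1/n)$, and its third moment is $\pm\E x_i^3+O(n^{-1/2})$. The terms of order $n^{-1/2}$ cancel between the two signs. Therefore
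\[
\Pr(S_+\ge y)+\Pr(S_-\ge y)=\Pr\{|N(0,1)|\ge y\}+O(1/n).
\]

It remains to handle the term in $D^2$. With $H_j=[y-yj^2/(2n),y]$,
\[
\Pr\{y-yD^2/(2n)\le S_\pm<y\}\le\sum_{j\ge1}e^{1-j}\,\E\{(e^D+e^{-D})\I(S_\pm\in H_j)\}.
\]
By Hoeffding's lemma, $\E e^{D}$ and $\E e^{-D}$ are bounded. Weighting by either factor keeps the summands i.i.d.\ and multiplies the law of each by a density $1+O(n^{-1/2})$. So the expansion also applies under the weighted laws, and it gives $H_j$ probability at most $C(j^2+1)/n$. The series is $O(1/n)$. \hfill$\square$

\medskip
Normalize and clip as in the proof of Theorem \ref{thm2}. By Lemma \ref{lem1} and \eqref{three}, each of the two studentized estimators equals
\begin{equation}\label{ratio}
\frac{\sum_gw_g\psi_g}{\{\sum_gw_g^2\,\E(\psi_g^2|\cG_g)\}^{1/2}}+o_p(1).
\end{equation}
For $\wh V$, $w_g=1$. For $\check V$, $w_g=1/v_k$ on block $k\ge1$, and we may give the negligible block $0$ any bounded constant weight.

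\emph{Fixed $n$.} Each block lies within one trajectory. Restart the recursion at the value $c_1$ on the first block of each trajectory. The average absolute change in $v_k$ is $O\{n/(\eta K)\}=o(1)$. The change in $N^{-1/2}\sum_gw_g\psi_g$ is a martingale whose predictable variation is $o_p(1)$, so \eqref{ratio} changes by $o_p(1)$.

After this change, the partial sum processes of $T^{-1/2}w_g\psi_g$ within the trajectories, with time scaled to $[0,1]$, are i.i.d.\ martingales. Their jumps tend to zero uniformly. Wpa1, the predictable variation over every block lies between $c_3B/T$ and $c_4B/T$, where $c_3,c_4$ depend only on $c_1,c_2$, and $B/T\to0$. Such martingales are tight jointly with their predictable variations, and every limit is a continuous martingale together with its quadratic variation \citep[Sections VI.4, VI.6 and IX.1]{jacod}. The limits satisfy the hypotheses of Lemma \ref{lem4}. The portmanteau theorem gives the claim along any sequence of laws.

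\emph{Diverging $n$.} Start the recursion at $c_1$, which again changes \eqref{ratio} by $o_p(1)$. Split the trajectories into $n'=\min(n,K)$ consecutive groups of nearly equal size. Each group meets at most $CK/n'$ blocks. The map from the inputs of \eqref{ewma} to $(v_k)$ does not increase $\ell_1$ distances. Resampling one group thus changes $\wh S_2^{\,2}$ and $\wh S_{-2}^{\,-2}$ by at most $C/n'$.

By the Efron--Stein inequality, their variances are $O(1/n')$. By \eqref{three}, the denominator of \eqref{ratio} is then asymptotically equivalent to a nonrandom sequence of order $\sqrt N$, and F3 applies. \hfill$\square$

\subsection{Proof of Theorem \ref{thm5}(b)}
Suppose that a CI with half-length at most $z'\wh S_{-2}/\sqrt N$ is honest, where $z'\ge z$. Put $\omega=1/z$.

\emph{Step 1: the submodel.} Let $\theta=\kappa h\sqrt{2/T}$. A reward of amplitude $s$ equals $\pm s$ with probabilities $(1\pm\theta/s)/2$. In its first half, each trajectory has amplitude $\kappa$. Let $\Delta_i$ and $\Delta_i'$ be $\sqrt{2/T}$ times the sums of the signs in the two halves of trajectory $i$. At the midpoint, draw a Bernoulli variable $J_i$ with mean $\{1+\cos(\omega\Delta_i)\}/2$. The second half has amplitude $\kappa^{1-J_i}$. This law lies in $\cB_\kappa$ for large $T$.

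The rule for $J_i$ does not involve $h$. So the log likelihood ratio is $hI\wh h-h^2I/2+o_p(1)$, where
\[
I=2n+(\kappa^2-1)\sum_iJ_i,\qquad\wh h=I^{-1}\sum_i(\Delta_i+\kappa^{J_i}\Delta_i').
\]
By \eqref{track}, the half-length on the scale of $h$ is at most $z'/\sqrt I+o_p(1)$. Apply F4 to $(\Delta_i,J_i,\Delta_i')_{i\le n}$. In the limit, $\Delta_i\sim N(h,1)$, the $J_i$ are drawn by the same rule, and $\Delta_i'\sim N(\kappa^{J_i}h,1)$ given the earlier variables. We obtain a randomized estimator $W$ with
\begin{equation}\label{cov}
\Pr{}_h(|W-h|\le z'/\sqrt I)\ge1-\alpha\qquad\text{for all }h .
\end{equation}

\emph{Step 2: averaging.} Let $0<\epsilon\le1/2$. Subtract $1-\alpha$ in \eqref{cov}, multiply by $1+\epsilon\cos(\omega h)$, and average over $h\sim N(0,R^2)$. As in Lemma \ref{lem3}, the posterior may be replaced by $N(\wh h,1/I)$ in any bounded expectation, with error $o(1)$ as $R\to\infty$.

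Put $u=\omega/\sqrt I$ and $\vartheta=\omega\wh h$. With critical value $z$ and center $\wh h+t/\sqrt I$, the weighted posterior coverage is
\[
\Lambda(t)=\int_{t-z}^{t+z}\phi(x)\{1+\epsilon\cos(\vartheta+ux)\}\,dx .
\]
The integral of $\phi$ over $[t-z,t+z]$ is at most $1-\alpha-c'\min(t^2,1)$. Also $|\cos(\vartheta+ux)-\cos\vartheta|\le u|x|$. Hence
\[
\Lambda(t)-\Lambda(0)\le-c'\min(t^2,1)+C\epsilon u\min(|t|,1)\le C\epsilon^2/n .
\]
Using $z'$ in place of $z$ adds at most $2(z'-z)$.

Define $F(u)=e^{u^2/2}\int_{-z}^z\phi(x)\cos(ux)\,dx$, so that $F(0)=1-\alpha$. The posterior mean of $\cos(\omega h)$ is $e^{-u^2/2}\cos\vartheta$, and $\Lambda(0)=1-\alpha+\epsilon F(u)e^{-u^2/2}\cos\vartheta$. The averaged inequality therefore implies
\begin{equation}\label{avg}
0\le2(z'-z)+\frac{C\epsilon^2}n+\epsilon\,\E\big[\cos(\omega h)\{F(\omega/\sqrt I)-F(0)\}\big]+o(1).
\end{equation}

\emph{Step 3: the last term is negative.} Differentiating and integrating by parts gives $F'(u)=2\phi(z)e^{u^2/2}\sin(zu)$. This is at least $\phi(z)zu$ when $0\le zu\le1$, and here $zu=1/\sqrt I\le1$. Since $2n\le I\le(1+\kappa^2)n$, raising $\sum_iJ_i$ by one lowers $F(\omega/\sqrt I)$ by at least $c'/n^2$.

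Given $h$, $\sum_iJ_i$ is binomial with $n$ trials and success probability $\{1+e^{-\omega^2/2}\cos(\omega h)\}/2$. The derivative of a binomial expectation with respect to the success probability is $n$ times an average of first differences. So
\[
\E\{F(\omega/\sqrt I)-F(0)\,|\,h\}=\Psi(\cos\omega h),\qquad\text{with }\Psi'\le-c'/n\text{ on }[-1,1].
\]
In particular $x\Psi(x)\le x\Psi(0)-c'x^2/n$. As $R\to\infty$, $\E\cos(\omega h)\to0$ and $\E\cos^2(\omega h)\to1/2$. Thus \eqref{avg} gives
\[
2(z'-z)\ge\frac{c'\epsilon/2-C\epsilon^2}n .
\]
The constants depend only on $\kappa$ and $\alpha$. A small fixed $\epsilon$ yields $z'>z+c_*/n$ for some $c_*>0$. \hfill$\square$

\end{document}
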